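# Worst-Case Iteration Counts of Two Methods for the Residual Capacity Bound in Multicommodity Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The residual capacity bound for multicommodity capacitated network design can be computed by a cutting-plane method or by the column-and-row generation method of Frangioni and Gendron. We show that neither method is polynomial, and that each can be exponentially slower than the other. For every $m\ge2$, we construct two instances of size polynomial in $m$, with commodity-dependent routing costs and numbers of exponential magnitude. On the first, column-and-row generation solves at least $2^m$ linear programs and the cutting-plane method solves two. On the second, the cutting-plane method solves $2^m+1$ and column-and-row generation solves polynomially many. These results concern the unstabilized methods, with their published separation and pricing rules applied to all arcs and with nothing discarded. They hold for every choice of optimal primal and dual solutions. We then show that generating the *median* violated segment of each arc, instead of the most violated one, makes column-and-row generation polynomial on every instance. A variant needs $O(|A||K|^3)$ iterations for $|A|$ arcs and $|K|$ commodities, whatever the numerical data.

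**Keywords:** *Multicommodity Capacitated Network Design, Residual Capacity Inequalities, Column-and-Row Generation, Iteration Complexity.*

## 1 Introduction

An instance of the *multicommodity capacitated network design problem* (MCND) consists of a directed network $(N,A)$ and a set $K$ of commodities. Commodity $k$ sends $d^k>0$ units from its origin to its destination and pays $c^k_g\ge0$ per unit on arc $g$. Capacity on $g$ is bought in facilities of size $u_g>0$ and cost $f_g\ge0$. All data are rational. Let $x^k_g$ be the fraction of commodity $k$ that uses $g$, let $y_g$ be the number of facilities, and put $a^k_g=d^k/u_g$. The usual model, denoted $I$, is

$$\min\ \sum_{g\in A}\Big(f_gy_g+\sum_{k\in K}d^kc^k_gx^k_g\Big) \tag{1}$$

$$\sum_{(i,j)\in A}x^k_{ij}-\sum_{(j,i)\in A}x^k_{ji}=\delta^k_i\qquad i\in N,\ k\in K \tag{2}$$

$$a_gx_g\le y_g,\quad x_g\in[0,1]^K,\quad y_g\in\mathbb Z_+\qquad g\in A, \tag{3}$$

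where $\delta^k_i$ is $1$ at the origin of $k$, $-1$ at its destination and $0$ elsewhere.

The convex hull of (3) is described by the *residual capacity inequalities* of Magnanti, Mirchandani and Vachani [14], which Atamtürk and Rajan [2] separate in linear time; see [1] for a survey. Frangioni and Gendron [9] proved that the same lower bound comes from the disaggregated multiple choice model [7], which has one *segment* for each possible value of $y_g$. They solved that pseudo-polynomial model by *column-and-row generation*, and found this usually faster than the cutting-plane method on large instances. Their method was later generalized [10, 17], and related approaches have been compared computationally [19]. To our knowledge, the only iteration bounds available for the two methods come from counting the inequalities or segments that could be generated.

Little is known about such loops in general [8]. Nemirovski's example [15, Section 3.3.2] shows that Kelley's method can be exponential, but it uses a nonpolyhedral function and an unfavorable choice among optimal solutions. On the positive side, a carefully designed cutting-plane method is polynomial for perfect matching [4]. Neither result applies here. In particular, one segment brings a whole polytope of columns into the master problem, and the reduced cost is convex in the segment index. One might therefore expect pricing to locate the right segments quickly.

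In this paper, we ask how the two methods compare in the worst case. We prove that column-and-row generation can collect exponentially many consecutive segments, one at a time, on an instance that the cutting-plane method solves with one round of cuts (Theorem 3). The reverse separation also holds (Theorem 4). Both results use commodity-dependent routing costs and large numbers, but neither depends on how the linear programming (LP) solver breaks ties. We then show that a change in the pricing rule suffices to make column-and-row generation polynomial, provided that segments are never discarded (Theorem 5 and Corollary 6).

Some of our tools are borrowed. Binary counters are standard in lower bounds for pivot rules [3]. Encodings of linear programs in flow problems and in LP relaxations appear in [13, 16]; ours must also control the first iteration of both methods. Halving the range of a variable is familiar from separable convex optimization [5, 12], and measuring progress against a fixed unknown optimum is the idea behind Clarkson's randomized algorithm [6].

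Section 2 reviews the two methods. Section 3 presents the encoding used in both lower bounds, which are proved in Section 4. Section 5 analyzes median pricing, and Section 6 concludes.

We denote by $LP(I)$ the LP relaxation of $I$. We write $a_g(P)=\sum_{k\in P}a^k_g$ and $T_g=\lceil a_g(K)\rceil$, and we call $a_gx_g$ the *load* of arc $g$. The binary digits of an integer $n\ge0$ are $n_0,n_1,\dots$, the least significant first.

## 2 The Two Methods

For an arc $g$ and a set $P\subseteq K$, let $q=\lceil a_g(P)\rceil$ and $r=a_g(P)-\lfloor a_g(P)\rfloor$. The residual capacity inequality is

$$\sum_{k\in P}a^k_g(1-x^k_g)\ge r(q-y_g). \tag{4}$$

The *cutting-plane method* (CP) solves $LP(I)$ at iteration 0. Given the current solution $(\bar x,\bar y)$, it forms, for every arc with $\bar y_g$ fractional, the set

$$P=\{k:\bar x^k_g>\bar y_g-\lfloor\bar y_g\rfloor\},$$

and adds (4) if it is violated. It then solves the new LP. When no cut is found, all inequalities (4) hold [2] and the method stops.

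To describe the second method, define for $0\le s\le T_g$ the nonempty polytope

$$X^s_g=\{(x,s):x\in[0,1]^K,\ s-1\le a_gx\le s\}.$$

Note that $X^0_g$ is the origin. Let $\mathcal B_g\subseteq\{0,\dots,T_g\}$ be a set of segments containing $0$. The disaggregated multiple choice constraints of [9], restricted to these segments, are the standard extended formulation of

$$Q_g(\mathcal B)=\operatorname{conv}\bigcup_{s\in\mathcal B_g}X^s_g.$$

The *master problem* therefore minimizes (1) subject to (2) and $(x_g,y_g)\in Q_g(\mathcal B)$ for all $g$. We denote its value by $v(\mathcal B)$.

Given multipliers $\lambda$ for (2), define the prices $\pi^k_{ij}=\lambda^k_i-\lambda^k_j-d^kc^k_{ij}$. The cost of any $(x,y)$ satisfying (2) equals

$$\lambda\delta+\sum_{g\in A}(f_gy_g-\pi_gx_g). \tag{5}$$

Let

$$Z_g(s)=\min\{f_gs-\pi_gx:(x,s)\in X^s_g\},\qquad \mu_g=\min_{s\in\mathcal B_g}Z_g(s).$$

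If $\lambda$ is optimal for the master problem, LP duality gives

$$v(\mathcal B)=\lambda\delta+\sum_{g\in A}\mu_g. \tag{6}$$

Consequently, every optimal master solution minimizes $f_gy_g-\pi_gx_g$ over $Q_g(\mathcal B)$ on every arc. A segment $s$ is *violated* if $Z_g(s)<\mu_g$.

The *column-and-row generation method* (CR) solves $LP(I)$ at iteration 0 and sets $\mathcal B_g=\{0,\lceil a_g\bar x_g\rceil\}$. Each later iteration solves the master problem and adds an integer minimizer of $Z_g$ on every arc that has a violated segment. The method stops when no segment is added. Pricing rests on the following fact, essentially that of [9, Section 4.1].

**Proposition 1** *The function $Z_g$ is convex on $[0,T_g]$. If $P=\{k:\pi^k_g\ge f_ga^k_g\}$, then $\lfloor a_g(P)\rfloor$ or $\lceil a_g(P)\rceil$ minimizes $Z_g$ over the integers.*

**Proof.** The value of an LP is convex in its right-hand side. Moreover, $Z_g(s)\ge\min\{(f_ga_g-\pi_g)x:x\in[0,1]^K\}$, with equality at $s=a_g(P)$. ■

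The routine of [9] returns the better of these two integers. On an arc without a violated segment, it may return a new segment of zero reduced cost. Our results on CR hold whether or not that segment is added.

## 3 Embedding a Linear Program in a Network

Both lower bounds are easiest to describe when arbitrary linear constraints may be imposed on the flows of a few arcs. A *core* consists of the following rational data:

- a finite set $V$ with weights $d^k>0$, and a cost vector $\gamma\in\mathbb Q^V$ of arbitrary signs;
- a nonempty polytope $\Pi\subseteq[0,1]^V$, given by linear inequalities;
- disjoint sets $V_e\subseteq V$ and costs $f_e>0$, for $e$ in a nonempty finite set $E$;
- an integer $\sigma\ge1$ and a number $\Lambda\ge1$.

**Proposition 2** *From a core, one can construct in polynomial time an instance of MCND with $E\subseteq A$ and $V\subseteq K$. Each "main" arc $e\in E$ has capacity $1$ and cost $f_e$, and each $k\in V$ has demand $d^k$. All capacities are at least $1$, and the total demand is at most $3\sum_{k\in V}d^k+|E|\sigma+|A|$. There are also flows $x(w)$ for $w\in\Pi$, values $\hat y_g\in\{0,1\}$ for $g\notin E$, and a constant $C_0$ with the following properties.*

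*(a) The flow $x(w)$ satisfies (2). On a main arc $e$, it equals $w^k$ for $k\in V_e$ and $0$ for all other commodities. On every other arc, $(x_g(w),\hat y_g)\in X_g^{\hat y_g}$. Together with any values $y_e\ge0$, $e\in E$, these data form a "canonical" solution, of cost $C_0+\gamma w+\sum_ef_ey_e$.*

*(b) The optimal solution of $LP(I)$ is unique. After iteration 0, CR has $\mathcal B_e=\{0,\sigma\}$ on main arcs and $\mathcal B_g=\{0,1\}$ elsewhere. The cuts that CP adds at iteration 0 hold at all canonical solutions.*

*(c) Consider an LP solved by CP or CR after iteration 0. Suppose that its constraints imply $y_e\ge\varphi_e((x^k_e)_{k\in V_e})$ for $e\in E$, where each $\varphi_e$ is nonnegative, nondecreasing and $\Lambda$-Lipschitz in the $\ell_1$ norm. Writing $\varphi_e(w)$ for $\varphi_e((w^k)_{k\in V_e})$, let $\bar w$ minimize*

$$\Phi(w)=\gamma w+\sum_{e\in E}f_e\varphi_e(w)$$

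*over $\Pi$. If the canonical solution given by $\bar w$ and $y_e=\varphi_e(\bar w)$ is feasible, then it is optimal, and every optimal solution arises in this way from a minimizer of $\Phi$.*

**Proof.** *Unit coefficients.* Write the inequalities of $\Pi$ in the variables $z^k=d^kw^k$. Scale them so that all coefficients are multiples of $2^{-p}$ of absolute value less than $1$, with $p$ polynomially bounded. For each $k$ and $j=1,\dots,p$, introduce two variables $z^{k,j},\tilde z^{k,j}$ of weight $2^{-j}d^k$ and cost zero, with

$$z^{k,j}=\tilde z^{k,j},\qquad z^{k,j}+\tilde z^{k,j}=z^{k,j-1},\qquad\text{where } z^{k,0}=z^k.$$

Then $z^{k,j}=2^{-j}z^k$, so binary expansion leaves only coefficients $0,\pm1$. The new variables are determined by the old ones, and the total weight at most triples. We include them in $V$. Every inequality now has the form

$$\sum_{k\in V^+}d^kw^k+\sum_{k\in V^-}d^k(1-w^k)\le\beta, \tag{7}$$

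with $V^+\cap V^-=\emptyset$. Since $\Pi\ne\emptyset$, we have $\beta\ge0$.

*The network.* Take the main arcs and, for each inequality (7), a *row arc* of capacity $\beta+1$, all pairwise node-disjoint. The routes below are completed by paths of two new arcs through a new node; we call these arcs *connectors*. Routing costs are quoted for the whole demand of a commodity, and the cost of a route is charged on its first arc. Let $\Gamma=1+\|\gamma\|_\infty$. There are three kinds of commodities.

- Each $k\in V$ has a new origin, a new destination and two *routes*. The first has routing cost $\Gamma+\gamma^k$. It traverses the row arcs with $k\in V^+$, and the main arc $e$ if $k\in V_e$. The second has routing cost $\Gamma$ and traverses the row arcs with $k\in V^-$. The commodity also owns a *trap*, an arc from its origin to its destination with no routing cost.
- Each main arc $e=(i,j)$ has a *starter* of demand $\sigma-\frac12$ from $i$ to a new node $j'$. Its only route consists of two connectors and has routing cost $f_e\sigma+1$. It owns a trap $(j,j')$, and pays no routing cost on this trap or on $e$.
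- Each row arc and each connector is owned by an *anchor*, a commodity of demand $1$ whose only route is that arc, at no routing cost.

On every arc not mentioned for it, a commodity has routing cost $\Omega$. Let $\bar d$ be the total demand and $\bar f=\max_ef_e$. Connectors have capacity $\bar d$. Connectors and row arcs have facility cost $M$. Traps have facility cost $\Omega$ and capacity $2\Omega\bar d$.

For $w\in[0,1]^V$, let $\operatorname{viol}(w)$ be the sum of the violations of the inequalities (7), each divided by its $\beta+1$. By LP sensitivity [18, Theorem 10.5], we can compute a number $H$ of polynomial encoding length such that every such $w$ is within $\ell_1$ distance $H\operatorname{viol}(w)$ of $\Pi$. Set

$$M=1+H(\Gamma+\Lambda\bar f),\qquad \Omega=2+2\Gamma+(\sigma+\Lambda)\bar f+M|A|\bar d.$$

*Part (a).* Let $x(w)$ send the fraction $w^k$ of each $k\in V$ along its first route and the rest along its second. Starters and anchors follow their routes. Put $\hat y_g=1$ on row arcs and connectors, and $\hat y_g=0$ on traps. The load of a row arc is at most $1$ exactly when (7) holds, and (a) follows.

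*Part (b).* In $LP(I)$, each commodity takes a shortest path for the lengths $d^k(c^k_g+f_g/u_g)$. A trap has length at most $\frac12$ for its owner. Hence the shortest paths are unique: each $k\in V$ takes its trap, each starter takes its main arc and its trap, and each anchor takes its arc. Every main arc has load $\sigma-\frac12$. Every other arc carries only its owner and has load in $(0,1]$. This gives the initial segments of CR.

On a main arc, CP adds $(\sigma-\frac12)(1-x^k_e)\ge\frac12(\sigma-y_e)$, where $k$ is the starter. This holds when $x^k_e=0$ and $y_e\ge0$. On the other arcs, canonical solutions satisfy (3), and hence all inequalities (4).

*Part (c).* Let $o(g)$ be the owner of an arc $g\notin E$. If the initial load of $g$ is less than $1$, the cut added by CP at iteration 0 is $x^{o(g)}_g\le y_g$. If that load is $1$, the same inequality follows from the capacity constraint. It also holds in every master problem. Thus any feasible $(x,y)$ costs at least

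$$F(x)=\sum_{g,k}d^kc^k_gx^k_g+M\!\!\sum_{\text{rows, connectors}}\!\!\max\{a_gx_g,x^{o(g)}_g\}+\Omega\sum_{\text{traps}}x^{o(g)}_g+\sum_{e\in E}f_e\varphi_e(x_e).$$

The function $F$ is nondecreasing. Decompose each commodity's flow into paths and cycles. Any of these that is not a route contains the commodity's trap or an arc of routing cost $\Omega$. Deleting it therefore lowers $F$ by at least $\Omega$ times its weight. Adding flow along a route raises $F$ at a rate less than $\Omega$. By moving all deleted path flow to routes, we obtain a flow $x(w')$ with $w'\in[0,1]^V$ and $F(x(w'))\le F(x)$. The inequality is strict unless $x=x(w')$. Finally,

$$F(x(w'))=C_0+\Phi(w')+M\operatorname{viol}(w').$$

Since $\Phi$ is $(\Gamma+\Lambda\bar f)$-Lipschitz, this is at least $C_0+\Phi(\bar w)+\operatorname{viol}(w')$. So no feasible solution costs less than $C_0+\Phi(\bar w)$. Equality requires $x=x(w')$ with $w'\in\Pi$ minimizing $\Phi$. As all facility costs are positive, it also requires each $y_g$ to equal the lower bound used in $F$. ■

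## 4 Lower Bounds

In both constructions, $E=\{0,\dots,m-1\}$. The core has variables $b_e\in[0,1]$, $e\in E$, of weight $1$, which belong to no set $V_e$. Their optimal values at successive iterations will be the digits of $n=2^m-1,\dots,1,0$. When $n$ is fixed, we write $\Delta_l=|b_l-n_l|$.

### 4.1 Column-and-Row Generation

While $n_e=1$, arc $e$ will carry a very small flow of commodities whose demands spell out the other digits of $n$. Pricing fits a segment to these commodities, and that segment is only one below the smallest already present. A much larger flow on $e$ would be profitable, but the segment it needs appears only when the lower digits have run down to zero.

**Theorem 3** *For every $m\ge2$, there is an instance of MCND of size polynomial in $m$, with commodity-dependent routing costs, on which CR solves at least $2^m$ master problems and CP solves two LPs. This holds for every choice of optimal primal and dual solutions.*

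**Proof.** *The core.* Let $V_e=\{el:l\in E\}$, with weights

$$d^{el}=2^l\quad(l<e),\qquad d^{ee}=\tfrac32,\qquad d^{el}=2^{l-1}\quad(l>e).$$

Set

$$\varepsilon=2^{-m-2},\qquad\rho=2^{m+5},\qquad\eta=\tfrac12\varepsilon\rho^{-m},\qquad f_e=\rho^e,\qquad\sigma=\Lambda=2^{m-1}+1.$$

Let $h^{el}=2\eta$ for $l<e$ and $h^{el}=\varepsilon+\eta$ for $l>e$. The polytope $\Pi$ is defined by

$$0\le b_e\le1,\qquad w^{ee}=\eta+\varepsilon(1-b_e),\qquad 0\le w^{el}\le h^{el}b_l\quad(l\ne e),$$

and the linear cost is

$$\gamma w=-\sum_{e}f_e\Big(\tfrac74w^{ee}+(1+\varepsilon)\sum_{l\ne e}d^{el}w^{el}\Big).$$

Apply Proposition 2. On $\Pi$, the load $\ell_e(w)=\sum_ld^{el}w^{el}$ satisfies $0<\ell_e(w)\le2\varepsilon2^m=\frac12$.

*The run of CP.* All weights $d^{el}$ are at least $1$, so $w^{el}\le\ell_e(w)$. Hence $(x_e(w),\ell_e(w))\in\operatorname{conv}(X^0_e\cup X^1_e)$, and every canonical solution with $y_e=\ell_e(w)$ satisfies all inequalities (4). By Proposition 2(c) with $\varphi_e=\ell_e$, every optimal solution at iteration 1 is of this kind. Thus CP stops.

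*The invariant for CR.* For $0\le n<2^m$, let

$$s_e(n)=1+|\{n':0\le n'\le n,\ n'_e=1\}|.$$

We claim that at iteration $2^m-n$, the smallest positive segment in $\mathcal B_e$ is $s_e(n)$ for every $e$. This holds at iteration 1, since $s_e(2^m-1)=\sigma$. Also $s_e(n-1)=s_e(n)-n_e$. It therefore suffices to show that pricing lowers the smallest positive segment by one when $n_e=1$, and leaves it unchanged when $n_e=0$.

Fix $n$, assume the claim for $n$, and write $s_e=s_e(n)$. The number $\nu_e=\sum_{l\ne e}d^{el}n_l$ is obtained from $n$ by deleting digit $e$. It follows that $\varepsilon\nu_e<\frac18$ and

$$s_e=\nu_e+2\quad\text{if }n_e=1,\qquad s_e=1+\sum_{l>e}d^{el}n_l\quad\text{if }n_e=0.$$

*The primal solution.* Since no segment lies strictly between $0$ and $s_e$, we may use Proposition 2(c) with

$$\varphi_e(w)=\max\{\ell_e(w),\ s_e\max_lw^{el}\}.$$

Then $\Phi=\sum_ef_e\psi_e$, where

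$$\psi_e(w)=\varphi_e(w)-\tfrac74w^{ee}-(1+\varepsilon)\sum_{l\ne e}d^{el}w^{el}.$$

We define $\bar w\in\Pi$ by $\bar b_l=n_l$ and the following two cases.

If $n_e=1$, put $\bar w^{el}=\eta n_l$ for all $l$. Then $\ell_e(\bar w)=(s_e-\frac12)\eta$ and $\varphi_e(\bar w)=s_e\eta$. The coefficients on the right of

$$s_e\max_lw^{el}\ \ge\ (2-\varepsilon\nu_e)w^{ee}+(1+\varepsilon)\sum_{l\ne e}n_ld^{el}w^{el}$$

are nonnegative and sum to $s_e$, which proves this inequality. Therefore

$$\psi_e(w)\ge(\tfrac14-\varepsilon\nu_e)w^{ee}-(1+\varepsilon)\sum_{l:\,n_l=0}d^{el}w^{el},$$

with equality at $\bar w$.

If $n_e=0$, put $\bar w^{ee}=\varepsilon+\eta$ and $\bar w^{el}=h^{el}n_l$ for $l\ne e$. The largest entry is $\varepsilon+\eta$, and $\ell_e(\bar w)\ge(s_e+\frac12)(\varepsilon+\eta)$. Hence $\varphi_e(\bar w)=\ell_e(\bar w)$, and

$$\psi_e(w)\ge-\tfrac14w^{ee}-\varepsilon\sum_{l\ne e}d^{el}w^{el},$$

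again with equality at $\bar w$.

In both cases, the constraints of $\Pi$ and the bound $d^{el}\le2^{m-2}$ for $l\ne e$ give

$$\psi_e(w)-\psi_e(\bar w)\ge\frac{\varepsilon}{8}\Delta_e-2^{m-1}\sum_{l\ne e}h^{el}\Delta_l.$$

Moreover, $\sum_{e\ne l}f_eh^{el}\le4\varepsilon\rho^{l-1}+4\eta\rho^{m-1}\le6\varepsilon\rho^{l-1}$. Summing, we obtain

$$\Phi(w)-\Phi(\bar w)\ge\sum_l\varepsilon\rho^{l-1}\Big(\frac\rho8-3\cdot2^m\Big)\Delta_l\ge0.$$

Consider the canonical solution given by $\bar w$ and $y_e=\varphi_e(\bar w)$. On arc $e$, write it as $t(\chi,s_e)$, where $t=y_e/s_e\in(0,1)$. If $n_e=1$, then $\chi$ is a 0-1 vector of load $s_e-\frac12$. If $n_e=0$, then $\chi$ has load $s_e$ and all its entries are less than $1$. In both cases $(\chi,s_e)\in X^{s_e}_e$. The solution is thus feasible, and it is optimal by Proposition 2(c).

*The prices.* Let $\lambda$ be any optimal multiplier vector. The point $t(\chi,s_e)$ minimizes $f_ey-\pi_ex$ over $Q_e(\mathcal B)$. It lies strictly between the origin and $(\chi,s_e)$, so these two points are also minimizers. Consequently,

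$$\mu_e=0,\qquad\pi_e\chi=f_es_e,\qquad\chi\text{ maximizes }\pi_ex\text{ over }X^{s_e}_e. \tag{8}$$

Suppose that $n_e=0$. Load can be shifted from any commodity in the support of $\chi$ to any other commodity. Hence $\pi^k_e/d^k$ is constant on the support and no larger elsewhere. By (8), the constant is $f_e$. It follows that $Z_e\ge0$, so no segment is violated. The set $P$ of Proposition 1 contains the support, whose demand is at least $s_e+\frac12$. A segment of zero reduced cost returned by the routine of [9] is therefore at least $s_e$.

Suppose that $n_e=1$, and let $P$ be the support of $\chi$. Both load constraints of $X^{s_e}_e$ are slack at $\chi$, so $\pi^k_e\le0$ for $k\notin P$. For $k=el\in P$ with $l\ne e$, we have $0<\bar w^k<h^{el}$. We may thus change $\bar w^k$ by a small $\theta$ of either sign and remain in $\Pi$. With $y$ held fixed, the cost of the canonical solution changes by $\gamma^k\theta$. In expression (5), the term of arc $e$ changes by $-\pi^k_e\theta$, and those of the other main arcs do not change. The remaining terms cannot decrease, because their points stay in $Q_g(\mathcal B)$. Thus $\gamma^k\theta\ge-\pi^k_e\theta$ for both signs of $\theta$, which gives

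$$\pi^k_e=(1+\varepsilon)f_ed^k.$$

By (8), the remaining price is $\pi^{ee}_e=(2-\varepsilon\nu_e)f_e$. We conclude that

$$f_e<\pi^k_e/d^k<2f_e\qquad(k\in P).$$

Since $P$ has demand $s_e-\frac12$, each additional facility up to number $s_e-1$ can be filled from $P$ at a strict profit. So $Z_e$ strictly decreases on $\{0,\dots,s_e-1\}$. Removing half a unit of load from $\chi$ saves one facility and loses less than $f_e$, so $Z_e(s_e-1)<Z_e(s_e)=0$. By convexity, $s_e-1$ is the unique integer minimizer of $Z_e$, and it is violated.

This proves the invariant. Every $n\ge1$ has a nonzero digit, so CR does not stop before iteration $2^m$. ■

In this instance, $T_e=O(m2^m)$, and each main arc collects all the segments $1,\dots,2^{m-1}$. The number of iterations is thus within a logarithmic factor of $T_e$, or larger.

### 4.2 The Cutting-Plane Method

Here, a single inequality would force digit $e$ to zero while the higher digits are unchanged. The separation routine misses it, because it also includes one commodity for each lower digit equal to $1$. The next LP escapes the resulting cut by turning off one of those digits.

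**Theorem 4** *For every $m\ge2$, there is an instance of MCND of size polynomial in $m$, with commodity-dependent routing costs, on which CP solves exactly $2^m+1$ LPs, each with a unique optimal solution. On this instance, CR solves a number of LPs polynomial in $m$.*

**Proof.** *The core.* Let $V_e=\{el:l\in E\}\cup\{e*\}$, with weights $d^{ee}=\frac32$, $d^{e*}=1$ and $d^{el}=\frac1{4m}$ for $l\ne e$. Define

$$\xi^{el}(b)=\begin{cases}\frac1m-2(2-b_l-b_e)&l<e,\\[2pt] b_e-2\sum_{j>e}b_j&l=e,\\[2pt] 4b_l-2&l>e.\end{cases}$$

With $\tau=1/(100m)$, the polytope $\Pi$ is given by $b\in[0,1]^E$ and

$$d^{ee}(w^{ee}-\tfrac12)=\tfrac12+\tau\xi^{ee}(b),\qquad d^{el}(w^{el}-\tfrac12)=\tau\xi^{el}(b)\ \ (l\ne e),\qquad\sum_{k\in V_e}d^kw^k=\tfrac32.$$

These equations determine $w$ from $b$. Since $|\xi^{ee}|\le2m$ and $|\xi^{el}|\le4$ for $l\ne e$, we always have $\frac12<w^{ee}<1$, $0<w^{el}<1$ and $0<w^{e*}<\frac12$. Set

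$$\gamma w=-\sum_e9^eb_e,\qquad f_e=2\cdot9^e/\tau,\qquad\sigma=1,\qquad\Lambda=3,$$

and apply Proposition 2.

*The run of CR.* The total demand is polynomial in $m$ and all capacities are at least $1$. Hence $\sum_gT_g$ is polynomial in $m$. Every master problem except the last adds a segment, which proves the assertion on CR.

*The cuts.* For $0\le n<2^m$ with $n_e=1$, let $P_e(n)=\{el:n_l=1\}$. For this set, $q=2$ and $\frac12\le r<\frac34$, so (4) reads

$$y_e\ge2-\frac1r\sum_{k\in P_e(n)}d^k(1-x^k_e). \tag{9}$$

The right-hand side is nondecreasing and $3$-Lipschitz. At $x(w)$ with $w\in\Pi$, it equals $\frac32+\tau\,\Xi_{e,n}(b)/r$, where

$$\Xi_{e,n}(b)=\sum_{l:\,n_l=1}\xi^{el}(b)=b_e-2\sum_{l>e}|b_l-n_l|+\sum_{l<e:\,n_l=1}\xi^{el}(b). \tag{10}$$

We claim that at iteration $2^m-n$, the cuts on arc $e$ are the one from iteration 0 and those for the sets $P_e(n')$ with $n'>n$ and $n'_e=1$. This holds at iteration 1. Assume it for $n$, and let $\varphi_e$ be the maximum of the load of $V_e$ and the right-hand sides (9) of these cuts.

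*The LP solution.* Let $\bar w$ correspond to $\bar b_l=n_l$. Take $n'>n$ with $n'_e=1$, and let $j$ be the highest digit in which they differ, so that $n'_j=1$ and $n_j=0$. Each term of the last sum in (10) is at most $1/m$. There are three cases.

- If $j>e$, then $\Xi_{e,n'}(\bar b)\le1-2+1=0$.
- If $j=e$, then $\bar b_e=0$ and all terms of the last sum are negative.
- If $j<e$, then the last sum contains the term $\frac1m-2$, so it is at most $-1$.

In each case $\Xi_{e,n'}(\bar b)\le0$. Thus $\varphi_e(\bar w)=\frac32$, and the corresponding canonical solution is feasible.

Now let $w\in\Pi$ and $t_e=\varphi_e(w)-\frac32\ge0$. If $n_e=0$, let $n'$ agree with $n$ above digit $e$, have digit $e$ equal to $1$, and have zeros below. Then $n'>n$, so its cut is present. By (10) and $r<1$, that cut gives

$$\Delta_e\le2\sum_{l>e}\Delta_l+t_e/\tau.$$

Using $4\sum_{e<l}9^e\le9^l/2$, we obtain

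$$\Phi(w)-\Phi(\bar w)=\sum_e9^e\Delta_e-2\sum_{e:\,n_e=0}9^e\Delta_e+\sum_ef_et_e\ \ge\ \frac12\sum_e9^e\Delta_e.$$

So $\bar w$ is the unique minimizer of $\Phi$. By Proposition 2(c), its canonical solution is the unique optimal solution of the LP.

*Separation.* Only the main arcs have fractional $\bar y$, and on them CP selects the commodities with flow greater than $\frac12$. If $n_e=1$, this set is $P_e(n)$. Its inequality is violated because $\Xi_{e,n}(\bar b)\ge1$. If $n_e=0$, the set is $P_e(n')$ for the number $n'$ just described, and its inequality is already present. This proves the claim for $n-1$, and shows that CP stops exactly when $n=0$. ■

The solutions at iterations $1,\dots,2^m$ satisfy all strong linking inequalities $x^k_g\le y_g$. Separating these as well would not shorten the run.

## 5 Median Pricing

By Proposition 1, the violated segments of arc $g$ form an interval $J_g$ of integers, disjoint from $\mathcal B_g$. In Theorem 3, the most violated segment is always an endpoint of this interval. We now choose a segment in its middle.

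A *candidate list* for $g$ is a finite nonempty multiset $L_g$ of integers such that, for all prices, $L_g\cup\{0\}$ contains an integer minimizer of $Z_g$. The simplest example is $\{1,\dots,T_g\}$. If $J_g\ne\emptyset$, then some entry of $L_g$ lies in $J_g$. A *median* of a multiset is an entry such that at most half of the entries are smaller and at most half are larger.

*Median pricing* adds, on every arc with $J_g\ne\emptyset$, a median of the entries of $L_g$ that lie in $J_g$. Further segments, such as the most violated one, may be added freely, but none is removed. The method stops when all $J_g$ are empty. By (5) and (6), the master solution is then optimal for the full problem.

**Theorem 5** *From any feasible initial master problem, and for any choice of optimal multipliers, median pricing solves at most*

$$1+\sum_{g\in A}\big(2\log_2|L_g|+5\big)$$

*master problems.*

**Proof.** Fix an optimal solution $(x^*,y^*)$ of the master problem with all segments present. Let $R_g$ be the set of segments at distance at most $1$ from $y^*_g$, so that $|R_g|\le3$.

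Consider an iteration other than the last. By convexity, $Z_g(y^*_g)\le f_gy^*_g-\pi_gx^*_g$. The cost of $(x^*,y^*)$ is at most $v(\mathcal B)$, so (5) and (6) give

$$\sum_g\big(f_gy^*_g-\pi_gx^*_g\big)\le\sum_g\mu_g.$$

If some arc has $f_gy^*_g-\pi_gx^*_g<\mu_g$, then one of the segments used by $(x^*_g,y^*_g)$ is violated. Otherwise, equality holds on every arc, including those with a violated segment. In either case there is an arc $g$ with

$$J_g\ne\emptyset\qquad\text{and}\qquad Z_g(y^*_g)\le\mu_g.$$

Charge the iteration to this arc. By convexity, every integer strictly between $y^*_g$ and a member of $J_g$ also belongs to $J_g$. Hence $J_g$ meets $R_g$.

Let $s$ be the median added on $g$. The case $s\in R_g$ occurs at most three times. For the case $s>\max R_g$, call an entry $c$ of $L_g$ *open* if $c>\max R_g$ and $\mathcal B_g$ has no element in $(\max R_g,c]$. The number of open entries never increases. Since $J_g$ is an interval that meets $R_g$ and avoids $\mathcal B_g$, every entry in $J_g$ greater than $\max R_g$ is open.

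After $s$ is added, only the entries in $(\max R_g,s)$ remain open. They lie in $J_g$ and are smaller than the median. They are therefore no more numerous than the entries in $J_g$ that are at least $s$, all of which have just ceased to be open. The number of open entries was positive and has at least halved, so this case occurs at most $1+\log_2|L_g|$ times. The case $s<\min R_g$ is symmetric. ■

A list whose length depends only on $|K|$ can be obtained from the decomposition of Frank and Tardos [11, Section 3], which we use in the following form. Given a nonzero $a\in\mathbb Q^n$ and an integer $U\ge2$, one can find in polynomial time nonzero integer vectors $v_1,\dots,v_p$, with $p\le n$, and positive rationals $\alpha_1,\dots,\alpha_p$ such that

$$a=\sum_i\alpha_iv_i,\qquad\|v_i\|_\infty\le2^{n^2+n}U^n,\qquad\alpha_i\|v_i\|_\infty\le\alpha_{i-1}/U\quad(i\ge2).$$

**Corollary 6** *Started from $LP(I)$, column-and-row generation with median pricing can be implemented in polynomial time in either of the following ways:*

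*(a) with at most $1+\sum_g(2\log_2T_g+5)$ master problems, and $O(|A||K|\log(2|K|))$ arithmetic operations per pricing step;*

*(b) with $O(|A||K|^3)$ master problems, independently of demands, capacities and costs.*

**Proof.** For (a), take $L_g=\{1,\dots,T_g\}$, so that the rule adds $\lfloor(\min J_g+\max J_g)/2\rfloor$. After the commodities are sorted by $\pi^k_g/a^k_g$, the function $Z_g$ is available as a piecewise linear function with $O(|K|)$ pieces. One scan gives the endpoints of $J_g$.

For (b), decompose $a_g$ with $n=|K|$ and $U=2n+1$. For each integer vector $t$ with $|t_i|\le n\|v_i\|_\infty$, put the floor and the ceiling of $\alpha t$ in $L_g$. Every number $a_g(P)$ has the form $\alpha t$, so this is a candidate list by Proposition 1. Its length is $2^{O(n^3)}$.

The list need not be written out. If $t$ precedes $t'$ lexicographically and they first differ at $i$, then

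$$\alpha t'-\alpha t\ \ge\ \alpha_i-2n\sum_{j>i}\alpha_j\|v_j\|_\infty\ \ge\ \alpha_i\Big(1-\frac{2n}{U-1}\Big)=0.$$

Thus $\alpha t$ is nondecreasing in lexicographic order. Binary search counts the entries below any threshold, and a second binary search finds a median of the entries in $J_g$.

In both cases, Theorem 5 gives the iteration bound. At most one segment per arc is added at each iteration, so all master problems have polynomial size. Each can be solved in polynomial time, with multipliers of polynomial encoding length. ■

## 6 Conclusions

The two methods compared in [9] compute the same bound, yet their iteration counts can differ exponentially in either direction. No selection among the optimal solutions of the LPs avoids this. For column-and-row generation, the cause is the choice of the most violated segment: the same master problem and the same multipliers yield a polynomial method once the median violated segment is generated. Part (a) of Corollary 6 needs only a sort per arc, and the median can be added alongside the usual segment.

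Our lower bounds are worst-case constructions, and we have not tested median pricing computationally. We do not know whether they persist with commodity-independent routing costs, with polynomially bounded costs, or under the stabilization of [10]. Theorem 5 also requires all segments to be kept. Whether median pricing remains polynomial under the deletion rule of [9, Proposition 10] is open.
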